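# Inference without Changing the Optimizer: An Oracle-Variance CLT for Every Anytime Regret-Optimal Zeroth-Order Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inference on the value reached by a zeroth-order stochastic optimizer when only its log of queries and outcomes is available. We assume a unique, nondegenerate interior minimum with a Hölder second-order expansion, and noise with more than two moments. We construct one estimator that works after every anytime algorithm whose expected cumulative regret is $o(\sqrt{T\log\log T})$, uniformly over small linear perturbations of the objective. It satisfies a central limit theorem (CLT) for the value of the averaged query, with no asymptotic bias and with the variance of an oracle that samples only at the minimizer. The reason is that every such algorithm is forced to reveal the entire Hessian. In dimension at least two the threshold is sharp: at regret $O(\sqrt{T\log\log T})$, even $\sqrt T$-consistent estimation can be impossible. The same estimator has an oracle CLT for the optimal value, outside a sparse set of horizons, whenever regret is $\sqrt T$ up to logarithms and the averaged query is $o_P(T^{-1/2})$-optimal. In contrast, under Gaussian noise and regret $O(\sqrt T)$, no estimator of the optimal value is asymptotically normal at rate $\sqrt T$, except on a null set of affine perturbations of a smooth, strongly convex objective.

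## 1. Introduction

We consider the minimization of an unknown function $\mu$ of a continuous parameter from $T$ noisy evaluations. At the end of the run, one wants both a good parameter and a confidence interval for its performance. In an A/B test with a tunable treatment, for example, the interval decides whether the tuned treatment is launched.

Wu et al. (2022) formulated these dual tasks. They argued, heuristically and numerically, that averaging the outcomes of the classical two-point finite difference method leaves a bias that is hard or impossible to quantify. Their remedy is a new four-point optimizer. It gives CLTs for the value of the recommended parameter and for the optimal value $\mu^*$, with a variance somewhat above the oracle variance.

This raises the question of whether the optimizer has to be changed at all. The question matters for two reasons. First, an analyst often receives data from a system that she cannot modify or inspect. Second, in a live experiment every query is served to a customer, so the cost of the run is its cumulative regret $R_T$. The four-point method has regret of order $T^{1-2\nu}$ for some $\nu<1/4$, whereas the optimal order is $\sqrt T$ (Cope 2009, Shamir 2013).

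The bias of the sample mean as an estimator of $\mu^*$ is $\mathbb E R_T/T$. Even for a regret-optimal algorithm, this is as large as the standard error. Removing it requires the curvature of $\mu$, which the algorithm was never asked to measure. We show that good algorithms measure it anyway.

Our results are as follows. Items 1 and 2 assume a nondegenerate interior minimum and a moment condition on the noise (Assumptions 1 and 2). They concern *anytime* algorithms, meaning those that do not use the horizon $T$.

1. **One estimator for all regret-optimal algorithms.** Suppose the expected regret is $o(\sqrt{T\log\log T})$, uniformly over small linear perturbations of $\mu$. Then the log yields a consistent estimate of the full Hessian at the minimizer. It also yields an oracle-variance CLT for $\mu(\bar\theta_T)$, where $\bar\theta_T$ is the averaged query (Theorem 1).

2. **The optimal value.** Suppose only that the expected regret at the true objective is $\sqrt T$ up to logarithmic factors. Outside a sparse set of horizons, oracle CLTs for both $\mu(\bar\theta_T)$ and $\mu^*$ can be obtained from one estimator if and only if the two targets differ by $o_P(T^{-1/2})$. In that case our estimator gives them (Theorem 2).

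3. **The threshold is sharp.** In dimension at least two, some algorithm has regret $O(\sqrt{T\log\log T})$ over smooth, strongly convex objectives and yet defeats every estimator. On almost every member of a family of quadratics, none is $\sqrt T$-consistent (Theorem 3).

4. **The regret cost of a CLT for $\mu^*$.** Under Gaussian noise, regret $O(\sqrt T)$ rules out a normal limit at rate $\sqrt T$, for almost every affine perturbation of a smooth, strongly convex objective (Theorem 4). For three times continuously differentiable, strongly convex objectives, any diverging multiple of $\sqrt T$ suffices, and the classical two-point method achieves this (Corollary 1).

### 1.1. Connections to Literature

Our work is closest to the literature on estimating the optimal value by stochastic approximation. Mokkadem and Pelletier (2007) show that recursive averages of Kiefer–Wolfowitz (1952) outcomes miss the parametric rate, and they recover that rate by taking extra observations. Belitser et al. (2012), Akhavan et al. (2020) and Wu et al. (2022) also reach the parametric rate through designs of their own choosing. To our knowledge, no earlier result gives a CLT for this problem from a regret guarantee alone.

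A second connection is to inference after adaptive experiments. Existing methods typically use known assignment probabilities (Hadad et al. 2021, Bibaut et al. 2021), stability of the design (Lai and Wei 1982, Khamaru and Zhang 2024), or simulation of the policy (Praharaj et al. 2026). We use none of these. In Luedtke and van der Laan (2016) and Whitehouse et al. (2026), accumulated suboptimality is negligible at the scale of the CLT. Here it is not, and it must be corrected.

The idea that optimization generates information as a by-product has two important precedents. Lai and Robbins (1981) show that Robbins–Monro iterates identify the slope of a regression function. Banerjee et al. (2022) show that $\sqrt T$ regret, in a linear bandit with a suitably curved action set, forces the least eigenvalue of the *expected* design matrix to be at least of order $\sqrt T$. We use perturbations of the same size $T^{-1/4}$ as they do. However, we need information about *quadratic* features, with probability tending to one, and the regret bound forces only a bounded amount of it at each time scale.

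Several tools are borrowed. The accumulation over time scales is in the spirit of the iterated-logarithm lower bound of Farrell (1964). The log-determinant arguments come from Lai and Wei (1982). The null-set arguments follow Le Cam's (1953) treatment of superefficiency.

**Organization.** Section 2 gives the setting and the estimator. Section 3 states the theorems, and Section 4 applies them to the two-point method. Section 5 concludes. All proofs are in the Appendix.

## 2. Problem setting and Estimator

### 2.1. Problem setting

Let $\Theta\subset\mathbb R^d$ be compact and convex, with $d$ fixed. A query at $\theta$ returns a fresh outcome $Y(\theta)$ with law $P(\cdot\mid\theta)$, mean $\mu(\theta)$ and variance $\sigma^2(\theta)$. We write $\mu^*=\inf_\Theta\mu$.

**The data.** An algorithm chooses $\theta_t$ from past outcomes and a random seed, and observes $y_t$. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. Unless stated otherwise, the algorithm is anytime. Its regret and its averaged query are
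$$R_T=\sum_{t\le T}\big(\mu(\theta_t)-\mu^*\big),\qquad \bar\theta_T=\frac1T\sum_{t\le T}\theta_t .$$

**The tasks.** The analyst sees only the log $(\theta_t,y_t)_{t\le T}$ and recommends $\bar\theta_T$. With $\theta^*$ the minimizer, she wants an estimator $\hat\mu_T$ satisfying
$$\sqrt T\big(\hat\mu_T-\mu(\bar\theta_T)\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\theta^*)\big)\tag{1}$$
and, when possible,
$$\sqrt T\big(\hat\mu_T-\mu^*\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\theta^*)\big).\tag{2}$$
The limit is that of the mean of $T$ outcomes drawn at $\theta^*$.

### 2.2. Our estimator

We give symmetric $d\times d$ matrices the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $Z(u)=\frac12uu^\top$, so that $\langle A,Z(u)\rangle=\frac12u^\top Au$. The operator $Z\otimes Z$ maps $A$ to $\langle Z,A\rangle Z$. For a positive definite operator $V$, put $\|A\|_V^2=\langle A,VA\rangle$. Define
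$$\ell=\lceil\log_2\log_2T\rceil,\qquad \Gamma=2^{\ell^2},\qquad N=2^{\ell^3},\qquad w_t(u)=\frac1{1+t|u|^4/\Gamma^4}.$$

> **Algorithm 1** (Inference from a log)
>
> **Input:** $(\theta_t,y_t)_{t\le T}$.
>
> 1. Let $\tilde\theta$ and $\tilde y$ be the averages of $\theta_t$ and $y_t$ over $t\le T/\Gamma$.
> 2. Put $\tilde w_t=w_t(\theta_t-\tilde\theta)$ and $\tilde Z_t=Z(\theta_t-\tilde\theta)$. Compute the weighted ridge regression
> $$\hat V=\ell^2\,\mathrm{Id}+\sum_{N<t\le T/N}\tilde w_t\,\tilde Z_t\otimes\tilde Z_t,\qquad \hat H=\hat V^{-1}\sum_{N<t\le T/N}\tilde w_t\,(y_t-\tilde y)\,\tilde Z_t .$$
> 3. Let $\mathcal I=\{t:\ T/\Gamma<t\le T,\ |\theta_t-\tilde\theta|\le\Gamma T^{-1/4}\}$ and $\hat Z=|\mathcal I|^{-1}\sum_{t\in\mathcal I}Z(\theta_t-\bar\theta_T)$.
>
> **Output:** $\displaystyle \hat\mu_T=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}y_t-\langle\hat H,\hat Z\rangle$ and $\displaystyle \hat\sigma^2=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}(y_t-\tilde y)^2$.

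Empty averages are set to zero. The estimator is a trimmed sample mean minus an estimate of the gap in Jensen's inequality.

### 2.3. Why the log contains the Hessian

The following explanation is informal, and Lemma 3 is its rigorous form. Suppose the regret at time $n$ is at most $g\sqrt n$. Tilt the objective so that its minimizer moves by a large multiple of $\sqrt g\,n^{-1/4}$ in some direction. To keep its guarantee, the algorithm must follow the minimizer.

The tilted and true laws of the data are at Kullback–Leibler (KL) divergence $O(g^2)$. So the algorithm makes the same excursion under the true objective, with probability at least $e^{-O(g^2)}$. Each excursion measures the curvature in its direction to constant precision.

There are about $\log T$ time scales. Excursions in every direction therefore accumulate if $e^{-O(g^2)}\log T\to\infty$, which holds when $g^2=o(\log\log T)$.

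### 2.4. On the choice of parameters

The tuning depends only on $T$. It separates scales: powers of $\log T$ are small relative to $\Gamma$, powers of $\Gamma$ relative to $N$, and powers of $N$ relative to $T$. These choices simplify the proofs, but they take effect only at horizons far beyond practical ones. All our claims are asymptotic.

## 3. Theory

We write $u=\theta-\theta^*$ and use four assumptions.

**Assumption 1.** There are an interior point $\theta^*$, a symmetric matrix $H$, and constants $\lambda,M>0$ and $\alpha\in(0,1]$ such that, on $\Theta$,
$$\mu(\theta)-\mu^*\ge\tfrac\lambda2|u|^2,\qquad \big|\mu(\theta)-\mu^*-\tfrac12u^\top Hu\big|\le M|u|^{2+\alpha}.$$

**Assumption 2.** For some $a>0$, $\sup_\theta\mathbb E|Y(\theta)-\mu(\theta)|^{2+a}<\infty$. The function $\sigma$ is positive and continuous at $\theta^*$.

**Assumption 3.** $\mathbb ER_t\le g(t)\sqrt t$ for all $t$, where $g\ge1$ is nondecreasing and grows at most like a power of $\log t$.

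**Assumption 4.** There are $v_0,\kappa>0$ and outcome laws $P_v(\cdot\mid\theta)$, for $|v|\le v_0$, with $P_0=P$ and means $\mu_v(\theta)=\mu(\theta)-v^\top Hu$, such that
$$\mathrm{KL}\big(P_v(\cdot\mid\theta)\,\|\,P_0(\cdot\mid\theta)\big)\le\kappa|v|^2|u|^2 .$$
Under each $P_v$, the regret relative to $\inf\mu_v$ satisfies $\mathbb E_vR_t\le g(t)\sqrt t$ for all $t$. Here $g\ge1$ is nondecreasing, does not depend on $v$, and satisfies $g(t)=o(\sqrt{\log\log t})$.

Assumption 1 holds for every strongly convex $C^3$ function with an interior minimizer, but it does not require convexity. Assumption 4 implies Assumption 3.

The KL condition is mild. If Assumption 2 holds and $\inf\sigma>0$, suitable laws $P_v$ always exist, with the same support and at most twice the variance (Lemma 5). Assumption 4 then follows from any worst-case $O(\sqrt t)$ regret guarantee over a class that contains these perturbations.

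**Theorem 1.** *Under Assumptions 1, 2 and 4, for every $\varepsilon>0$,*
$$\|\hat H-H\|=o_P\big((\log T)^{-1/2+\varepsilon}\big).$$
*Moreover, the estimator of Algorithm 1 satisfies (1), and $\hat\sigma\to\sigma(\theta^*)$ in probability.*

**Remark 1.** Thus $\hat\mu_T\pm1.96\,\hat\sigma/\sqrt T$ is an asymptotically exact 95% interval for $\mu(\bar\theta_T)$. An analyst who doubts Assumption 4 can instead report
$$\hat\mu_T\pm\Big(1.96\,\hat\sigma/\sqrt T+\ell^2\|\hat Z\|_{\hat V^{-1}}\Big).\tag{3}$$
This interval has asymptotic coverage at least 95% under Assumptions 1–3 alone. Under Assumption 4, its extra term is $o_P(T^{-1/2})$.

The next theorem concerns the optimal value. It allows logarithmic factors in the regret and requires no uniformity over objectives.

**Theorem 2.** *Under Assumptions 1–3 there is a deterministic set $\mathcal B$ of horizons, depending on the algorithm and the outcome laws, with*
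$$\sum_{T\in\mathcal B,\ T\le n}\frac1T=O\big((\log\log n)^{10}\big),$$
*such that along any sequence $T\to\infty$ outside $\mathcal B$ the following are equivalent:*

*(i) $\mu(\bar\theta_T)-\mu^*=o_P(T^{-1/2})$;*

*(ii) the estimator of Algorithm 1 satisfies both (1) and (2);*

*(iii) some estimator satisfies both (1) and (2).*

*Under Assumption 4, one can take $\mathcal B$ empty.*

**Remark 2.** The sum of $1/T$ over all $T\le n$ is of order $\log n$, so $\mathcal B$ has logarithmic density zero.

We turn to impossibility results. In both, the estimator may use full knowledge of the algorithm and of the parametric family. Let $\mathcal C(\lambda,L,\bar\sigma)$ be the class of problems on $[-1,1]^d$ with $\mu\in C^2$, $\lambda I\preceq\nabla^2\mu\preceq LI$, minimizer in $[-\frac12,\frac12]^d$, and $\sigma\le\bar\sigma$.

**Theorem 3.** *Let $d\ge2$. Let $g\ge1$ be nondecreasing, with $g(t)/\sqrt t$ nonincreasing to zero and $\liminf g(t)/\sqrt{\log\log t}>0$. Let $0<b_T=o(g(T))$. There is an anytime algorithm with the following two properties.*

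*(i) $\mathbb ER_t\le Cg(t)\sqrt t$ for all $t$ and all problems in $\mathcal C(\frac12,2,1)$.*

*(ii) Consider standard normal noise and the objectives*
$$\mu_{m,\zeta}(\theta)=m+\tfrac12|\theta|^2+\zeta\,\theta^{(1)}\theta^{(2)},\qquad m\in\mathbb R,\ |\zeta|<\tfrac12 ,$$
*where superscripts denote coordinates. For any estimator of $\mu(\bar\theta_T)$, or of $\mu^*$, the set of $(m,\zeta)$ at which its error is $O_P(b_T/\sqrt T)$ is Lebesgue null.*

**Remark 3.** Taking $g(t)=\sqrt{\log\log(t+16)}$ and $b_T=1$ shows that $o$ cannot be replaced by $O$ in Theorem 1. The uncorrected sample mean has error $O_P(g(T)/\sqrt T)$, so the transition is abrupt. Below the threshold, the whole bias can always be removed. From the threshold on, no rate better than that of the sample mean can be guaranteed for all algorithms.

**Theorem 4.** *Let $\mu\in C^2$ with $\lambda I\preceq\nabla^2\mu\preceq LI$ and $\lambda>0$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For $\omega=(m,v)$ put $\mu_\omega(\theta)=\mu(\theta)+m+v^\top\theta$. Let $U$ be the set of $\omega$ for which the minimizer is interior. Fix any algorithm, possibly depending on $T$, and any estimator $\check\mu_T$. Then the set of $\omega\in U$ at which both*

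*(i) $\mathbb E_\omega R_T=O(\sqrt T)$, and*

*(ii) $\sqrt T(\check\mu_T-\mu_\omega^*)$ converges to a normal law, with any mean and variance,*

*is Lebesgue null.*

**Remark 4.** Wu et al. (2022) identify heuristically an obstruction for one estimator and one family of algorithms. Theorem 4 shows that, at the optimal order of regret, (2) is obstructed for every estimator and every algorithm. Theorem 1 shows that (1) survives.

## 4. The classical finite difference method

Let $h_1=1$, let $h_k$ be nondecreasing, and suppose $c_k=\frac12k^{-1/4}h_k$ is nonincreasing. The Kiefer–Wolfowitz method starts at $x_1=0$. At step $k$ it queries $x_k\pm c_ke_i$ for $i=1,\dots,d$ and forms the central difference gradient $\hat\nabla_k$. It then projects $x_k-\frac2{\lambda k}\hat\nabla_k$ onto $[-\frac12,\frac12]^d$ to obtain $x_{k+1}$. The following estimates are standard, and we prove them for completeness.

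**Proposition 1.** *This method satisfies $\mathbb ER_t\le Ch_t^2\sqrt t$ uniformly over $\mathcal C(\lambda,L,\bar\sigma)$. If in addition $\mu\in C^3$, $h_k\to\infty$ and $h_k=O(\log k)$, then $\mathbb E\mu(\bar\theta_T)-\mu^*=o(T^{-1/2})$.*

**Corollary 1.** *Consider a problem in $\mathcal C(\lambda,L,\bar\sigma)$ that satisfies Assumption 2, with $\mu\in C^3$, $\theta^*\in(-\frac12,\frac12)^d$ and $\inf\sigma>0$. If $h_k^4=o(\log\log k)$, then Algorithm 1 applied to the Kiefer–Wolfowitz log satisfies (1). If also $h_k\to\infty$, it satisfies (2).*

Two-point differences therefore support both CLTs with exactly the oracle variance and no extra queries. Since $h_k$ may diverge arbitrarily slowly, the order $\sqrt T$ in Theorem 4 is sharp. We do not claim that these low-regret runs match the $T^{-1/3+\varepsilon}$ accuracy for $\theta^*$ of Wu et al. (2022).

## 5. Conclusion

At a nondegenerate interior minimum, a locally uniform anytime regret bound of $o(\sqrt{T\log\log T})$ is by itself enough for oracle-variance inference on the value of the averaged query. In dimension at least two, this threshold cannot be raised. A normal limit for the optimal value generically requires regret above the order $\sqrt T$, and an arbitrarily slowly diverging factor is enough.

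Three questions remain open: the exact threshold in dimension one, positive results for algorithms tuned to a fixed horizon, and a version of the estimator with useful finite-sample guarantees.

## Appendix

### Proofs of the positive results of Section 3

Assumptions 1–3 hold throughout this part, and $T$ is large. Constants $c,C>0$ do not depend on $T$. Write $g=g(T)$, $u_t=\theta_t-\theta^*$, $\bar u=\bar\theta_T-\theta^*$ and $\epsilon_t=y_t-\mu(\theta_t)$.

Assumption 1 gives $H\succeq\lambda I$ and $\mu(\theta)-\mu^*\le C|u|^2$. With Assumption 3 it also gives
$$\mathbb E\sum_{t\le n}|u_t|^2\le Cg\sqrt n\qquad(n\le T).\tag{4}$$
For every fixed $C$,
$$(g\log T)^C=o(\Gamma),\qquad \Gamma^C=o(N),\qquad N^C=o(T).\tag{5}$$

By (4), both $|\tilde\theta-\theta^*|^2$ and $|\tilde y-\mu^*|$ are $O_P(g\sqrt{\Gamma/T})$. Hence, with $\Delta=\Gamma^{1/2}T^{-1/4}$, the event
$$\mathcal G=\{|\tilde\theta-\theta^*|\le\Delta,\ |\tilde y-\mu^*|\le\Delta^2\}$$
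has probability tending to one.

Define the design operators centered at the true minimizer,
$$V_n=\ell^2\,\mathrm{Id}+\sum_{N<t\le n}w_t(u_t)\,Z(u_t)\otimes Z(u_t),\qquad V=V_{\lfloor T/N\rfloor}.$$
The $t$-th summand has norm at most $\Gamma^4/t$. Therefore, on every sample path,
$$0\le\log\det V_n\le C\ell^2\qquad(n\le2^{2^\ell}).\tag{6}$$

**Lemma 1.** *With probability tending to one, $\frac12V\preceq\hat V\preceq2V$. Moreover, $\|\hat H-H\|_V=O_P(\ell)$.*

*Proof.* Sums run over $N<t\le T/N$. Put $F_t(u)=w_t(u)Z(u)$. With $x=t^{1/4}u/\Gamma$,
$$F_t(u)=\frac{\Gamma^2}{\sqrt t}\,\frac{Z(x)}{1+|x|^4},\qquad w_t(u)\,Z(u)\otimes Z(u)=\frac{\Gamma^4}t\,\frac{Z(x)\otimes Z(x)}{1+|x|^4}.$$
Both functions of $x$ are bounded, as are their derivatives of each order. Moving $u$ by at most $\Delta$ moves $x$ by at most $(t/T)^{1/4}$. So on $\mathcal G$,
$$\|\hat V-V\|\le C\Gamma^4\sum t^{-1}(t/T)^{1/4}\le C\Gamma^4N^{-1/4}\to0 .$$
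Since $V\succeq\mathrm{Id}$, the first claim follows.

Next compare $\hat S=\sum F_t(\theta_t-\tilde\theta)(y_t-\tilde y)$ with $S=\sum F_t(u_t)(y_t-\mu^*)$. Their difference is
$$(\mu^*-\tilde y)\sum F_t(\theta_t-\tilde\theta)+\sum\big[F_t(\theta_t-\tilde\theta)-F_t(u_t)\big]\big(\mu(\theta_t)-\mu^*\big)+\Psi\Big(\frac{\tilde\theta-\theta^*}\Delta\Big),$$
where $\Psi(z)=\sum[F_t(u_t-\Delta z)-F_t(u_t)]\epsilon_t$.

On $\mathcal G$, the first term has norm at most $C\Gamma^3N^{-1/2}$. The second has norm at most $C\Gamma^2N^{-1/4}\sum t^{-1/2}|u_t|^2$. This last sum has expectation $O(g\log T)$, by (4) on dyadic blocks.

The third term needs a uniform bound, because $\tilde\theta$ depends on later data. For fixed $z$, the value $\Psi(z)$ and its partial derivatives of order at most $d$ are sums of martingale differences. Their coefficients are bounded by $C\Gamma^2t^{-1/2}(t/T)^{1/4}$. Sobolev's inequality on the unit ball then gives
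$$\mathbb E\sup_{|z|\le1}\|\Psi(z)\|^2\le C\sum_{|\beta|\le d}\int_{|z|\le1}\mathbb E\|\partial^\beta\Psi(z)\|^2dz\le C\Gamma^4N^{-1/2}.$$
By (5), $\hat S-S=o_P(1)$.

Assumption 1 gives $S=VH-\ell^2H+\xi+\varrho$, where $\xi=\sum F_t(u_t)\epsilon_t$ and
$$\|\varrho\|\le M\sum w_t(u_t)|u_t|^{4+\alpha}\le M\Gamma^4\sum t^{-1}|u_t|^\alpha .$$
By Jensen's inequality and (4), a block $(n,2n]$ contributes at most $C(g/\sqrt n)^{\alpha/2}$ to the expectation of the last sum. Hence $\mathbb E\|\varrho\|\le C\Gamma^4gN^{-\alpha/4}\to0$.

For $\xi$ we use the argument of Lai and Wei (1982). Let $\xi_t$ be its partial sums. Since $V_t$ is $\mathcal F_{t-1}$-measurable, $V_t\succeq V_{t-1}$ and $w_t\le1$,
$$\mathbb E\big[\|\xi_t\|^2_{V_t^{-1}}\mid\mathcal F_{t-1}\big]\le\|\xi_{t-1}\|^2_{V_{t-1}^{-1}}+Cw_t(u_t)\|Z(u_t)\|^2_{V_t^{-1}}.$$
Also,
$$w_t(u_t)\|Z(u_t)\|^2_{V_t^{-1}}=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}}.$$
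Summing and using (6) gives $\mathbb E\|\xi\|^2_{V^{-1}}\le C\ell^2$.

Altogether, $\hat V(\hat H-H)=\xi-\ell^2H+o_P(1)$. Since $\|\ell^2H\|_{V^{-1}}\le\ell\|H\|$, the second claim follows from the first. ∎

**Lemma 2.** *Let $\bar\epsilon$ and $\bar Z$ be the averages of $\epsilon_t$ and $Z(u_t)$ over $\mathcal I$. Then*
$$\hat\mu_T-\mu(\bar\theta_T)=\bar\epsilon-\langle\hat H-H,\hat Z\rangle+o_P(T^{-1/2}),\tag{7}$$
$$\hat Z=\bar Z-Z(\bar u)+o_P(T^{-1/2}),\qquad\|\hat Z\|=O_P(gT^{-1/2}).\tag{8}$$
*Moreover, $|\mathcal I|/T\to1$ and $\hat\sigma\to\sigma(\theta^*)$ in probability, and $\sqrt T\,\bar\epsilon\xrightarrow{d}\mathcal N(0,\sigma^2(\theta^*))$.*

*Proof.* On $\mathcal G$, every $t\in\mathcal I$ has $|u_t|\le\frac32\Gamma T^{-1/4}$. Every other $t>T/\Gamma$ has $|u_t|\ge\frac12\Gamma T^{-1/4}$. By (4),
$$T-|\mathcal I|\le T/\Gamma+O_P(gT/\Gamma^2)=O_P(T/\Gamma).$$
Inequality (4) also gives $|\bar u|^2=O_P(gT^{-1/2})$ and the bound on $\|\hat Z\|$.

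Let $q$ be the average of $u_t-\bar u$ over $\mathcal I$. These vectors sum to zero over all $t\le T$. Applying Cauchy–Schwarz to the complement of $\mathcal I$,
$$|q|\le\frac1{|\mathcal I|}\Big((T-|\mathcal I|)\sum_{t\le T}|u_t|^2\Big)^{1/2}=O_P\big(\sqrt{g/\Gamma}\;T^{-1/4}\big).$$
Thus $\bar Z-Z(\bar u)-\hat Z=\frac12(\bar uq^\top+q\bar u^\top)=O_P(g\Gamma^{-1/2}T^{-1/2})$, which proves (8).

By Assumption 1, the average of $\mu(\theta_t)$ over $\mathcal I$ is
$$\mu^*+\langle H,\bar Z\rangle+O_P\big((\Gamma T^{-1/4})^\alpha gT^{-1/2}\big),$$
and $\mu(\bar\theta_T)=\mu^*+\langle H,Z(\bar u)\rangle+O(|\bar u|^{2+\alpha})$. Both remainders are $o_P(T^{-1/2})$, so (7) follows from (8).

For $t>T/\Gamma$, the event $\{t\in\mathcal I\}$ lies in $\mathcal F_{t-1}$. The variables $T^{-1/2}\mathbf 1\{t\in\mathcal I\}\epsilon_t$ are therefore martingale differences. The sum of their conditional variances tends to $\sigma^2(\theta^*)$ in probability, and Assumption 2 gives Lyapunov's condition. The martingale CLT (Hall and Heyde 1980, Corollary 3.1) yields the normal limit.

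Finally, $y_t-\tilde y=\epsilon_t+o_P(1)$ uniformly over $\mathcal I$. The martingale differences $\mathbf 1\{t\in\mathcal I\}(\epsilon_t^2-\sigma^2(\theta_t))$ have bounded moments of order $1+a/2$, so their average tends to zero in probability. Hence $\hat\sigma$ is consistent. ∎

The next lemma is the main step. It is the only place where the uniformity in Assumption 4 is used.

**Lemma 3 (Forced excursions).** *Under Assumption 4, for every $\varepsilon>0$,*
$$\mathbb P\big(\lambda_{\min}(V)\ge(\log T)^{1-\varepsilon}\big)\to1 .$$

*Proof.* Fix a unit vector $e$ and $\delta\in(0,1)$. Let $K\ge1$ be a constant, chosen in Step 1. Put $n_j=N2^{j\ell}$, and let $J$ be the largest index with $n_J\le T/N$. Then $J\ge c\log T/\ell$. For $1\le j\le J$ define
$$r_j^2=Kg/\sqrt{n_j},\qquad v_j=r_je,$$
so that $\max_jr_j\to0$. Call the following event an *excursion*:
$$A_j=\big\{|u_t-v_j|\le r_j/12\ \text{ for at least half of the }t\in(n_j/2,\,n_j]\big\}.$$

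*Step 1: the excursion is likely under $P_{v_j}$.* We claim that for all sufficiently small $v$,
$$|u-v|>|v|/12\quad\Longrightarrow\quad\mu_v(\theta^*+u)-\mu_v(\theta^*+v)\ge\lambda|v|^2/300 .\tag{9}$$
If $|u|\ge2\|H\||v|/\lambda$, quadratic growth gives $\mu_v(\theta^*+u)\ge\mu^*$, while $\mu_v(\theta^*+v)\le\mu^*-\frac\lambda2|v|^2+M|v|^{2+\alpha}$. Otherwise, the expansion in Assumption 1 bounds the difference in (9) below by $\frac12(u-v)^\top H(u-v)-C|v|^{2+\alpha}$. This proves (9) in both cases.

On the complement of $A_j$, the regret for $\mu_{v_j}$ at time $n_j$ is therefore at least $\lambda Kg\sqrt{n_j}/1200$. Choose $K\ge1200/(\lambda\delta)$. Markov's inequality gives $\mathbb P_{v_j}(A_j)\ge1-\delta$.

*Step 2: divergences.* We have
$$\mu_v(\theta)-\inf\mu_v\ge\mu_v(\theta)-\mu^*\ge\tfrac\lambda4|u|^2-C|v|^2 .$$
Hence $\mathbb E_v\sum_{t\le n}|u_t|^2\le C(g\sqrt n+n|v|^2)$ for $n\le T$. By the chain rule for KL divergence, for $n\le n_j$,
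$$\mathrm{KL}\big(\mathbb P_{v_j}|_{\mathcal F_n}\,\big\|\,\mathbb P_0|_{\mathcal F_n}\big)\le C_1K^2g^2\sqrt{n/n_j}.\tag{10}$$
At $n=n_{j-1}$ the right side is $C_1K^2g^22^{-\ell/2}$, which tends to zero uniformly in $j$.

*Step 3: the excursion is not too unlikely under $P_0$, given the past.* Put
$$p_j=\mathbb P_0(A_j\mid\mathcal F_{n_{j-1}}),\qquad\eta=\exp\big(-(C_1K^2g^2+1)/\delta\big),\qquad B_j=\{p_j<\eta\}.$$
Then $\mathbb P_0(A_j\cap B_j)\le\eta$. For any laws $Q,Q'$ and event $E$, the data processing inequality gives
$$Q(E)\log\frac1{Q'(E)}\le\mathrm{KL}(Q\,\|\,Q')+\log2 .\tag{11}$$
With (10) at $n=n_j$, this yields $\mathbb P_{v_j}(A_j\cap B_j)\le\delta$. By Step 1, $\mathbb P_{v_j}(B_j)\le2\delta$.

Now $B_j\in\mathcal F_{n_{j-1}}$. Pinsker's inequality and (10) at $n=n_{j-1}$ therefore give $\mathbb P_0(B_j)\le3\delta$ for all $j$, once $T$ is large.

*Step 4: accumulation over scales.* From here on we work under $\mathbb P_0$. By Markov's inequality, with probability at least $1-6\delta$, at most half of the $B_j$ occur. In that case $\sum_jp_j\ge J\eta/2$.

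Also $\mathbb E[e^{-\mathbf 1_{A_j}}\mid\mathcal F_{n_{j-1}}]\le e^{-p_j/2}$, so $\mathbb E\exp\big(\frac12\sum_jp_j-\sum_j\mathbf 1_{A_j}\big)\le1$. Hence, with probability at least $1-7\delta$,
$$\sum_j\mathbf 1_{A_j}\ge J\eta/4-\log(1/\delta).$$
Since $g^2=o(\log\log T)$, we have $\eta=(\log T)^{-o(1)}$. The right side thus eventually exceeds $(\log T)^{1-\varepsilon/2}$, where we may assume $\varepsilon<1$. As $\delta$ was arbitrary, with probability tending to one there are at least this many excursions in direction $e$.

*Step 5: excursions determine every quadratic form.* Apply Step 4 to each direction in a fixed finite $\frac14$-net of the unit sphere. For any symmetric $A$, some $e$ in the net has $|e^\top Ae|\ge\frac12\|A\|_{\rm op}$. If $|u-r_je|\le r_j/12$, then
$$|u^\top Au-r_j^2e^\top Ae|\le\tfrac14r_j^2\|A\|_{\rm op},\qquad\text{so}\qquad|\langle A,Z(u)\rangle|\ge\tfrac18r_j^2\|A\|_{\rm op}.$$
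For such $u$ and $t\le n_j$ we have $t|u|^4\le2K^2g^2\le\Gamma^4$, so $w_t(u)\ge\frac12$. Each excursion in direction $e$ thus adds at least
$$n_jr_j^4\|A\|_{\rm op}^2/512\ge\|A\|^2/(512d)$$
to $\langle A,VA\rangle$. The intervals $(n_j/2,n_j]$ are disjoint and lie in $(N,T/N]$. Therefore $\lambda_{\min}(V)\ge(\log T)^{1-\varepsilon/2}/(512d)$ with probability tending to one. ∎

**Proof of Theorem 1.** We have $\|\hat H-H\|\le\|\hat H-H\|_V/\sqrt{\lambda_{\min}(V)}$, so Lemmas 1 and 3 give the stated rate. By (8),
$$\sqrt T\,|\langle\hat H-H,\hat Z\rangle|=o_P\big(g(\log T)^{-1/4}\big)=o_P(1).$$
Lemma 2 now gives (1) and the consistency of $\hat\sigma$. ∎

**Proof of the claims in Remark 1.** By Lemma 1 and Cauchy–Schwarz, $|\langle\hat H-H,\hat Z\rangle|\le\ell^2\|\hat Z\|_{\hat V^{-1}}$ with probability tending to one. The coverage of (3) follows from Lemma 2. Under Assumption 4, Lemma 3 and (8) show that the extra term is $O_P(\ell^2g(\log T)^{-1/4}T^{-1/2})=o_P(T^{-1/2})$. ∎

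**Proof of Theorem 2.** Let $\Lambda_T=\log\det V_T-\log\det V\ge0$ and
$$\mathcal B=\{T:\ \mathbb E\Lambda_T>\ell^{-4}\}.$$
Let $\mathcal T_\ell$ be the set of horizons that share a given value of $\ell$. They all have the same sequence $(V_n)$. Write $\Lambda_T$ as the sum of the nonnegative increments $\log\det V_t-\log\det V_{t-1}$ over $T/N<t\le T$. The $t$-th increment appears only when $t\le T<Nt$. By (6),
$$\sum_{T\in\mathcal T_\ell}\frac{\Lambda_T}T\le(1+\log N)\,C\ell^2\le C\ell^5 .$$
Taking expectations gives $\sum_{T\in\mathcal B\cap\mathcal T_\ell}1/T\le C\ell^9$. Summing over $\ell$ proves the bound on $\mathcal B$.

*(i) implies (ii).* By (i) and quadratic growth, $Z(\bar u)=o_P(T^{-1/2})$. Lemma 1 and $V\succeq\ell^2\mathrm{Id}$ give $\|\hat H-H\|=O_P(1)$. By Lemma 2, it suffices to prove $\langle\hat H-H,\bar Z\rangle=o_P(T^{-1/2})$.

On $\mathcal G$, each $t\in\mathcal I$ has $t>T/N$ and $w_t(u_t)\ge1/7$. Hence
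$$\|\bar Z\|^2_{V^{-1}}\le\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\|Z(u_t)\|^2_{V^{-1}}\le\frac7{|\mathcal I|}\operatorname{tr}\big(V^{-1}(V_T-V)\big)\le\frac7{|\mathcal I|}\big(e^{\Lambda_T}-1\big).$$
The last step uses $\operatorname{tr}X\le\det(\mathrm{Id}+X)-1$ for $X\succeq0$. Outside $\mathcal B$ we have $\Lambda_T=O_P(\ell^{-4})$. Therefore
$$|\langle\hat H-H,\bar Z\rangle|\le\|\hat H-H\|_V\,\|\bar Z\|_{V^{-1}}=O_P(\ell^{-1}T^{-1/2}).$$
This proves (1), and (2) then follows from (i).

Clearly (ii) implies (iii).

*(iii) implies (i).* Let $X_T$ and $X_T'$ be the left sides of (2) and (1). Then $X_T\ge X_T'$, and they have the same limit law. So the nonnegative variable $\arctan X_T-\arctan X_T'$ has mean tending to zero. By tightness, $X_T-X_T'\to0$ in probability, which is (i).

Under Assumption 4, Theorem 1 gives (1) at all horizons, so no exceptional set is needed. ∎

### Proofs of the negative results of Section 3

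**Lemma 4.** *Let $E$ be a compact subset of Euclidean space with positive Lebesgue measure $|E|$. Let $\Phi_k$ be continuous maps with $|\Phi_k(E)|=|E|$ that converge uniformly on $E$ to the identity. Then $\Phi_k(E)\cap E\ne\emptyset$ for all large $k$.*

*Proof.* A small enough neighborhood of $E$ has measure below $2|E|$. For large $k$ it contains both $E$ and $\Phi_k(E)$. ∎

**Proof of Theorem 3.** The algorithm guesses that the minimizer is the origin and keeps testing this guess. It uses the coordinate axes, except during rare phases when it switches to oblique directions.

*Construction.* Time is divided into blocks $j=j_0,j_0+1,\dots$. Block $j$ has a radius $\rho_j\le1$ and a basis $z_1,\dots,z_d$. It queries each of the points $\pm\rho_jz_i$ exactly $2^j$ times. Let $D_{ji}$ be the mean outcome at $\rho_jz_i$ minus the mean outcome at $-\rho_jz_i$.

An *alarm* occurs at the end of the block if $\max_i|D_{ji}|>\rho_j^2$. After the first alarm, the algorithm runs the method of Section 4 from scratch, with $h_k\equiv1$.

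An *axis block* uses $z_i=e_i$ and the radius given by $2^j\rho_j^4=8\log j$. An *oblique block* uses
$$z_1=e_1+\tfrac12e_2,\qquad z_2=\tfrac12e_1+e_2,\qquad z_i=z_1+e_i\quad(i\ge3).$$
So $\theta^{(1)}\theta^{(2)}$ equals $0$ throughout an axis block and $\rho_j^2/2$ throughout an oblique block. Choose $j_0$ and $A\ge1$ so large that axis radii are at most one and
$$\sum_{j\ge j_0}\frac{2d}{j^2}\le\frac14,\qquad 2d\sum_{k\ge1}\sum_{l\ge0}e^{-Ak2^l/4}\le\frac14 .\tag{12}$$

The $k$-th oblique phase consists of the blocks $i_k\le j\le j_k$, all with one radius $r_k$. Given $j_k$, let $T_k$ be the scheduled end of block $j_k$. Put $r_k^2=g(T_k)/\sqrt{T_k}$, and let $i_k$ be the least integer with $2^{i_k}r_k^4\ge Ak$. Define
$$\delta_k=\Big(k\Big(k+\sum_{1\le l<k}g(T_l)^2\Big)\Big)^{-1/2}.$$
As $j_k\to\infty$, we have $r_k\to0$, $i_k\to\infty$ and $2^{j_k}r_k^4\to\infty$. We can therefore choose $j_1,j_2,\dots$ inductively so that
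$$j_{k-1}<i_k\le j_k,\qquad r_k\le1,\qquad\delta_kg(T_k)\ge kb_{T_k}.\tag{13}$$
All other blocks are axis blocks. By the hypotheses on $g$, every block satisfies
$$2^j\rho_j^4\ge1,\qquad 2^j\rho_j^2\le C2^{j/2}g(2^j).\tag{14}$$

*Part (i).* Let $\gamma=|\nabla\mu(0)|$. A query in block $j$ has regret at most $C(\gamma^2+\rho_j^2)$. By Taylor's theorem, some $i$ has $|\mathbb ED_{ji}|\ge c\rho_j\gamma-C\rho_j^2$.

If $\gamma\ge C_0\rho_j$ for a large constant $C_0$, Chebyshev's inequality shows that block $j$ ends without an alarm with probability at most $C/(2^j\rho_j^2\gamma^2)$. Whether or not $\gamma\ge C_0\rho_j$, (14) then gives
$$\gamma^2\,\mathbb P(\text{block }j+1\text{ is run})\le C\rho_j^2 .$$
The expected regret of block $j+1$ is thus at most $C2^j(\rho_j^2+\rho_{j+1}^2)$.

A block $j>j_0$ that has begun by time $t$ has $2^j\le t$. Summing with (14) bounds the expected regret before the alarm by $Cg(t)\sqrt t$. By Proposition 1, the expected regret after the alarm is at most $C\sqrt t$.

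*Part (ii).* Write $\omega=(m,\zeta)$. Each $\mu_\omega$ is even, so $D_{ji}\sim\mathcal N(0,2^{1-j})$. Block $j$ raises an alarm with probability at most $2d\exp(-2^j\rho_j^4/4)$. By (12), the event $\Omega_k$ of no alarm through time $T_k$ has probability at least $1/2$. On $\Omega_k$ we have $\bar\theta_{T_k}=0$, so both targets equal $m$.

Let $Q_\omega$ be the law of the first $T_k$ outcomes when the scheduled queries are made and alarms are ignored. It agrees with $\mathbb P_\omega$ on $\Omega_k$. Put $\omega'=\omega+\delta_k(-r_k^2/2,\,1)$. Then
$$\mu_{\omega'}-\mu_\omega=\delta_k\big(\theta^{(1)}\theta^{(2)}-r_k^2/2\big),$$
which vanishes throughout phase $k$. Hence
$$\mathrm{KL}(Q_\omega\|Q_{\omega'})\le C\delta_k^2\Big(2^{i_k}r_k^4+\sum_{l<k}T_lr_l^4\Big)\le C/k .$$
On the other hand, by (13), the intercepts of $\mu_\omega$ and $\mu_{\omega'}$ differ by at least $kb_{T_k}/(2\sqrt{T_k})$.

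Suppose (ii) fails for an estimator $\check\mu_T$. Then there are an integer $K$ and a compact set $E$ of positive measure with the following property: for $\omega\in E$ and $T\ge K$, the error exceeds $Kb_T/\sqrt T$ with probability at most $1/8$.

By Lemma 4, for every large $k$ we can choose $\omega$ with both $\omega,\omega'\in E$. The event
$$\Omega_k\cap\big\{|\check\mu_{T_k}-m|\le Kb_{T_k}/\sqrt{T_k}\big\}$$
has $Q_\omega$-probability at least $3/8$. For $k>4K$, its $Q_{\omega'}$-probability is at most $1/8$. This contradicts Pinsker's inequality for large $k$. ∎

**Proof of Theorem 4.** The idea is that lowering the optimal value by $x/\sqrt T$ costs only $O(x)$ in KL divergence. This is incompatible with normal tails.

Put $X_\omega=\sqrt T(\check\mu_T-\mu^*_\omega)$. For each integer $K\ge1$, fix $s$ so large that $x=s^2/(2L)-2K$ exceeds $K$ and
$$\exp\Big(-\frac{(x-K)^2}{2K^2}\Big)<\eta:=\frac14\exp\Big(-\frac{2Ks^2}{\lambda\sigma^2}\Big).$$
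This is possible because the left exponent is of order $s^4$. Let $E_{K,n}$ be the Borel set of $\omega\in U$ such that, for all $T\ge n$,
$$\mathbb E_\omega R_T\le K\sqrt T,\qquad\mathbb P_\omega(X_\omega\ge-2K)\ge\tfrac12,\qquad\mathbb P_\omega(X_\omega\ge x)<\eta .$$
Every $\omega$ satisfying (i) and (ii) lies in some $E_{K,n}$. To see this, take $K$ larger than the regret constant and than the absolute mean and standard deviation of the limit. So it suffices to rule out a compact set $E\subset E_{K,n}$ of positive measure.

Let $\theta^*(v)$ be the minimizer of $\mu_\omega$, which is continuous in $v$. Define
$$\Phi_T(m,v)=\big(m-sT^{-1/4}e_1^\top\theta^*(v),\ v+sT^{-1/4}e_1\big).$$
This map preserves measure, by Fubini's theorem, and tends uniformly to the identity. By Lemma 4, for large $T$ there is $\omega\in E$ with $\omega'=\Phi_T(\omega)\in E$. We have
$$\mu_{\omega'}(\theta)=\mu_\omega(\theta)+sT^{-1/4}e_1^\top(\theta-\theta^*(v)).$$

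The point $\theta^*(v)-sT^{-1/4}e_1/L$ lies in $\Theta$ for large $T$, uniformly over $E$. Evaluating $\mu_{\omega'}$ there gives $\mu^*_{\omega'}\le\mu^*_\omega-s^2/(2L\sqrt T)$. Hence $X_\omega\ge-2K$ implies $X_{\omega'}\ge x$.

Strong convexity and the regret bound give
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le\frac{s^2}{2\sigma^2\sqrt T}\,\mathbb E_\omega\sum_{t\le T}|\theta_t-\theta^*(v)|^2\le\frac{Ks^2}{\lambda\sigma^2}.$$
Applying (11) to the event $\{X_\omega\ge-2K\}$ yields $\mathbb P_{\omega'}(X_{\omega'}\ge x)\ge\eta$. This contradicts $\omega'\in E$. ∎

### Proofs for Section 4

**Lemma 5.** *Under Assumptions 1 and 2 and $\inf\sigma>0$, there are laws $P_v$ with the means and the KL bound required in Assumption 4. They have the same support as $P$ and at most twice its variance.*

*Proof.* Let $\epsilon=Y(\theta)-\mu(\theta)$. Let $\psi$ be $\epsilon$ clipped to $[-B,B]$ and then centered. For a large constant $B$, uniformly in $\theta$,
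$$\mathbb E[\epsilon\psi]\ge\sigma^2(\theta)-B^{-a}\mathbb E|\epsilon|^{2+a}\ge\tfrac12\inf\sigma^2 .$$
Give $P_v$ the density $1-(v^\top Hu)\,\psi/\mathbb E[\epsilon\psi]$ with respect to $P$. For small $v$, this density lies in $[\frac12,2]$, which gives the claims on support and variance. The mean is $\mu_v(\theta)$. The KL divergence is at most the $\chi^2$ divergence, which is at most $C|v|^2|u|^2$. ∎

**Proof of Proposition 1.** The conditional bias of $\hat\nabla_k$ is at most $\beta_k=Cc_k$. When $\mu\in C^3$, we may take $\beta_k=Cc_k^2$. Also $\mathbb E|\hat\nabla_k|^2\le C/c_k^2$.

Let $q_k=\mathbb E|x_k-\theta^*|^2$. Projection is nonexpansive, so strong convexity and Young's inequality give
$$q_{k+1}\le\Big(1-\frac2k\Big)q_k+\frac{C\beta_k^2}k+\frac C{k^2c_k^2}.$$
Thus $k^2q_{k+1}\le(k-1)^2q_k+C(k\beta_k^2+c_k^{-2})$. The last term is nondecreasing in $k$. Summing gives
$$q_{k+1}\le C\big(\beta_k^2+1/(kc_k^2)\big).$$

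Step $k$ has expected regret at most $C(q_k+c_k^2)\le Ch_k^2/\sqrt k$. This proves the first claim.

Under the additional hypotheses, $q_{k+1}\le C(h_k^4/k+k^{-1/2}h_k^{-2})=o(k^{-1/2})$. The perturbations $\pm c_ke_i$ cancel within each complete step, so $\bar\theta_T$ is within $O(1/T)$ of the average of the iterates. Hence $\mathbb E|\bar\theta_T-\theta^*|^2=o(T^{-1/2})$, and the second claim follows. ∎

**Proof of Corollary 1.** Assumption 1 holds with $\alpha=1$. For small $v$, the problems given by Lemma 5 belong to $\mathcal C(\lambda,L,\sqrt2\,\bar\sigma)$. Proposition 1 therefore verifies Assumption 4 with $g(t)=Ch_t^2$, and Theorem 1 gives (1). If $h_k\to\infty$, the second claim of Proposition 1 turns (1) into (2). ∎
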